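\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Hel}{\mathrm d_{\mathrm H}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Ch}{\widehat C_n}
\newcommand{\dd}{\,\mathsf d}

\title{Test-conditional coverage from noisy features:\\ a finite-sample method and its optimal price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If nothing is known about the data distribution, informative prediction sets cannot have coverage conditional on a continuous test feature. Randomly localized conformal prediction avoids this obstacle by adding noise to the test feature and conditioning on the noisy copy. We ask what is possible when the recorded features are already noisy. Each feature is assumed to be an unobserved latent variable passed through a known noise kernel, with the noise independent of the response. The joint law of the latent variable and the response is arbitrary.

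In this model we construct prediction sets with finite-sample coverage conditional on each value of the recorded feature, and therefore under covariate shift. We then determine the price of this guarantee, measured as overcoverage plus squared distance to the oracle set. For every noise kernel, and at every distribution with continuous scores that satisfies an overlap condition, the least possible price is given by a variational formula involving only the feature density, up to constant factors in the price and in the sample size. Under conditions on the latent density, it is of order $(\log n)^{d/2}/n$ for Gaussian noise in fixed dimension $d$, and of order $n^{-2/3}$ for Laplace noise and $n^{-1/2}$ for uniform noise on the line. For comparison, marginal coverage costs $1/n$.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} conformal prediction, test-conditional coverage, covariate shift, measurement error, smoothed analysis

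\section{Introduction}

Suppose we observe i.i.d.\ pairs $(X_1,Y_1),\dots,(X_n,Y_n)\in\calX\times\calY$ and a test feature $X_{n+1}$, and we want a set $\Ch(X_{n+1})$ that contains the unseen response $Y_{n+1}$. Conformal prediction \citep{vovk2005} achieves $\P\{Y_{n+1}\in\Ch(X_{n+1})\}\ge1-\alpha$ for every distribution, and it overcovers by at most $1/(n+1)$ when there are no ties. This probability is an average over test points, so it promises little to any particular individual.

\paragraph{Test-conditional coverage.}
The guarantee an individual would ask for is
\begin{equation}\label{eq:goal}
\P\{Y_{n+1}\in\Ch(X_{n+1})\mid X_{n+1}=x\}\ge1-\alpha\quad\text{for all }x.
\end{equation}
It also implies coverage under any change in the distribution of the test feature. For nonatomic features, only trivial methods satisfy \eqref{eq:goal} for all distributions \citep{vovk2012,lei2014}. The reason is that the law of $Y\mid X=x$ can be altered on a neighbourhood of $x$ too small to contain any data.

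\paragraph{Noisy features.}
Recorded features often contain noise. A blood pressure reading is the true pressure plus instrument error, and a privatized record is the true record plus noise from a published mechanism. If the response is related to the reading only through the true value, then an alteration at one feature value must also affect the data at other values. We ask whether this fact alone makes \eqref{eq:goal} attainable, and at what cost. The question is a smoothed analysis \citep{spielman2004} of the hardness result: an adversary chooses any distribution, and the features are then perturbed.

\subsection{Background: conditioning on a noisy copy}

Most distribution-free work relaxes \eqref{eq:goal}, for instance to coverage over a family of groups or shifts \citep{barber2021,gibbs2025}. Our starting point is randomly localized conformal prediction (RLCP), due to \citet{hore2025}, which builds on weighted and localized conformal prediction \citep{tibshirani2019,guan2023}. RLCP draws a noisy copy of the test feature from a kernel $H$, and it has coverage $1-\alpha$ conditional on that copy. If the noisy copy were the feature we recorded, this would be \eqref{eq:goal}. However, the weights of RLCP are functions of the clean features of all $n+1$ points. When the noise comes from nature, none of these is available.

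\subsection{Our contributions}

We assume that the features have passed through a known kernel $H$, and we observe only the noisy versions. We establish the following.
\begin{enumerate}[label=(\textbf{R\arabic*})]
\item \emph{Coverage.} A method that we call bracketed conformal prediction (BCP) satisfies \eqref{eq:goal} for every sample size and every latent distribution, at each $x$ where the feature density is positive and finite (Theorem~\ref{thm:valid}).
\item \emph{The optimal price, for any noise.} Suppose the scores are continuous and an overlap condition holds. Then the smallest regret (overcoverage plus squared distance to the oracle set) of any valid method at $x$ is
\[
\min\Big\{1,\ \frac1n+\sup_{p'}\Big(\Big|\frac{p'(x)}{p(x)}-1\Big|-n\,\Hel^2(p',p)\Big)\Big\},
\]
up to constant factors in the regret and in $n$. Here $p$ is the feature density, $p'$ ranges over the feature densities that the noise allows, and $\Hel$ is the Hellinger distance. The lower bound holds at each such distribution, even for methods tailored to it. BCP attains the bound with weights tuned to $p$ (Theorem~\ref{thm:price}). This also identifies the noise laws for which the regret can vanish (Corollary~\ref{cor:which}).
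\item \emph{Sharp rates with explicit weights.} For Gaussian noise in fixed dimension $d$, a single choice of weights has regret $O((\log n)^{d/2}/n)$ at every $x$, for every latent distribution with continuous scores. The power of the logarithm is optimal when the latent density is bounded below by a Gaussian and overlap holds (Theorem~\ref{thm:gauss}). Under local conditions on the latent density, the optimal rates on the line are $n^{-2/3}$ for Laplace noise and $n^{-1/2}$ for uniform noise (Theorem~\ref{thm:other}).
\end{enumerate}
Thus, in fixed dimension, any known amount of Gaussian noise brings the price of \eqref{eq:goal} to within a polylogarithmic factor of the price of marginal coverage. Smoothness is not the whole explanation: under uniform noise, $P_{Y\mid X=x}$ can be discontinuous in $x$.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} sets up the model and the weights, and Section~\ref{sec:method} defines BCP. Section~\ref{sec:theory} presents the guarantees. Section~\ref{sec:disc} discusses related work and limitations. The longer proofs are in the Appendix.

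\section{Local weights when the clean features are hidden}\label{sec:model}

\subsection{The model}

All spaces are standard Borel, and $\alpha\in(0,1)$ is fixed. Let $H(z,u)\in[0,\infty)$ be a known measurable kernel such that $H(z,\cdot)$ is a density with respect to a $\sigma$-finite measure $\nu$ on $\calX$. Each data point is generated as
\begin{equation}\label{eq:model}
(Z,Y)\sim G,\qquad X\mid(Z,Y)\sim H(Z,\cdot),
\end{equation}
where the \emph{latent law} $G$ is arbitrary and only $(X,Y)$ is observed. The feature has density $p(u)=\E[H(Z,u)]$. When $0<p(x)<\infty$, the law of $Y$ given $X=x$ is
\[
Q_x(E)=\frac{\E[H(Z,x)\ind\{Y\in E\}]}{p(x)} .
\]
We always use this version of the conditional law. A possibly randomized method is \emph{valid at $x$} if
\begin{equation}\label{eq:valid}
\E\big[Q_x(\Ch(x))\big]\ge1-\alpha\quad\text{for every $G$ with }0<p(x)<\infty .
\end{equation}
The left side is the probability in \eqref{eq:goal}.

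Additive noise with density $\varphi$ corresponds to $H(z,u)=\varphi(u-z)$. Further noise can be absorbed into $Z$. For example, Gaussian noise with unknown covariance $\Sigma\succeq\sigma^2I$ satisfies \eqref{eq:model} with the $\mathcal N(0,\sigma^2I)$ kernel, so only a lower bound on the noise level is needed.

\subsection{Bracketing the weights of RLCP}

At the test value $x$, RLCP would give point $i$ the weight $H(Z_i,x)$. One might hope to replace this with an unbiased estimate $K(X_i)$. For Gaussian noise, no bounded $K$ is unbiased for all $Z_i$, because the equation $K*\varphi=\varphi(\cdot-x)$ forces $K$ to be a point mass. We therefore use two estimates whose biases have known signs.

A \emph{bracket at $x$} is a pair of measurable functions $K^-,K^+:\calX\to[-B,B]$, with $B>0$, such that
\begin{equation}\label{eq:bracket}
\E[K^-(X)\mid Z=z]\ \le\ H(z,x)\ \le\ \E[K^+(X)\mid Z=z]\qquad\text{for all }z .
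\end{equation}
This condition involves only the known kernel. A bracket exists exactly when $H(\cdot,x)$ is bounded; if there is none, our method returns $\calY$. Tight brackets typically take negative values, so the usual argument for weighted quantiles does not apply to them.

\section{Bracketed conformal prediction}\label{sec:method}

Fix $x$, a bracket at $x$, and a pretrained score function $s$. We evaluate every score at the test feature, $S_i=s(x,Y_i)$. This allows $s$ to depend on its first argument in an arbitrary way.

\paragraph{The scan.}
Given a batch of data and a level $L\in\RR$, we define a set $C_L$ and an overshoot $\Delta\in[0,B]$. If $L<0$, let $C_L=\calY$ and $\Delta=0$. Otherwise, visit the batch in decreasing order of score, breaking ties at random, and add up the weights $K^+(X_i)$. If the running sum first exceeds $L$ at point $J$, let
\[
C_L=\{y:s(x,y)\le S_J\},
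\]
and let $\Delta$ be the amount by which it exceeds $L$. If it never exceeds $L$, let $C_L=\varnothing$ and $\Delta=0$.

\paragraph{The method.}
Let $m=n/6$, $A=40/\alpha$ and $c_0=\alpha^3/20000$. Draw three independent $\mathrm{Poisson}(m)$ batch sizes. If their sum exceeds $n$, return $\calY$. Otherwise form consecutive batches $I_1,I_2,I_3$ of these sizes, and write
\[
D_j=\sum_{i\in I_j}K^-(X_i),\qquad \Gamma_j=\sum_{i\in I_j}(K^+-K^-)(X_i),\qquad V_j=\sum_{i\in I_j}\big(K^+(X_i)^2+K^-(X_i)^2\big).
\]
\begin{enumerate}
\item If $\max\{\sqrt{V_1},B,\Gamma_1\}>c_0D_1$, return $\calY$.
\item Otherwise set $L=\alpha D_2-AV_2/D_1$, and scan $I_3$ at level $L$.
\item Return $\calY$ with probability $\rho=4\Delta/(\alpha D_1)$, and return $C_L$ otherwise.
\end{enumerate}
Note that $\rho\le4c_0/\alpha<1$.

Step 1 abstains when the data say too little about $x$. In Step 2, $\alpha D_2$ estimates the total weight that we may leave uncovered, and the second term is a second-order correction for the signed weights. Step 3 pays for the overshoot. It plays the role of the mass that weighted conformal prediction places at $+\infty$.

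\section{Theoretical guarantees}\label{sec:theory}

The quality of a bracket at a given latent law is described by three numbers,
\[
\gamma=\frac{\E[(K^+-K^-)(X)]}{p(x)},\qquad v=\frac{\E[K^+(X)^2+K^-(X)^2]}{m\,p(x)^2},\qquad b=\frac{B}{m\,p(x)} .
\]
Here $\gamma\ge0$ is the relative width of the bracket, and $1/v$ is an effective sample size. Since $\E K^+(X)\ge p(x)$, we have $v\ge1/m$.

\subsection{Test-conditional coverage and a key property}

\begin{proposition}[Key property of the scan]\label{prop:key}
For any latent law with $0<p(x)<\infty$ and any fixed $L$, the scan of a batch of $\mathrm{Poisson}(m)$ size satisfies
\[
\E[Q_x(C_L^c)]\le\frac{L_++\E\Delta}{m\,p(x)} .
\]
\end{proposition}

\begin{proof}
Divide $K^\pm$, $B$ and $L$ by $mp(x)$. This rescales $\Delta$ and leaves $C_L$ unchanged. Let $P_S$ be the marginal law of $S=s(x,Y)$, and define
\[
R=P_S((S,\infty))+U\,P_S(\{S\}),
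\]
with $U$ an independent uniform variable. Then $R$ is uniform on $[0,1]$, and the scan visits the points in increasing order of $R_i$. Define
\[
N(t)=\sum_iK^+(X_i)\ind\{R_i\le t\},\qquad M(t)=N(t)-\E N(t),\qquad \pi(t)=\frac{\E[H(Z,x)\ind\{R\le t\}]}{p(x)} .
\]
The function $\pi$ is a continuous distribution function on $[0,1]$. Since $X$ and $R$ are independent given $Z$, \eqref{eq:bracket} shows that
\begin{equation}\label{eq:drift}
t\mapsto\E N(t)-\pi(t)\ \text{ is nondecreasing, with values in }[0,\gamma].
\end{equation}
The pairs $(R_i,X_i)$ form a Poisson process. Hence $M$ has independent increments and is a martingale, whatever the signs of the weights.

Let $T=\inf\{t\ge0:N(t)>L\}\wedge1$. For any two points, $S'>S$ implies $R'\le R$, and $S'<S$ implies $R'\ge R$. Therefore
\begin{equation}\label{eq:rank}
Q_x\{y:s(x,y)>S\}\le\pi(R)\le Q_x\{y:s(x,y)\ge S\}.
\end{equation}
In particular $Q_x(C_L^c)\le\pi(T)$. This also holds when $L<0$, where $T=0$, and when there is no crossing, where $T=1$. By \eqref{eq:drift} and optional stopping,
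\begin{equation}\label{eq:wald}
\E N(T)-\gamma\le\E\pi(T)\le\E N(T).
\end{equation}
Finally, $N(T)\le L_++\Delta$.
\end{proof}

If $p(x)$ were known, scanning at level $L=\alpha mp(x)-B$ would already give coverage $1-\alpha$. The remaining steps of BCP remove the need to know $p(x)$, and replace $B$ with the realized overshoot.

\begin{theorem}[Test-conditional coverage]\label{thm:valid}
For every kernel $H$, score $s$, sample size $n$, point $x$ and bracket at $x$, BCP is valid at $x$ in the sense of \eqref{eq:valid}.
\end{theorem}

The proof is in Appendix~\ref{app:valid}. If the bracket depends measurably on $x$, we may integrate over $x$. This gives marginal coverage. It also gives coverage $1-\alpha$ under every covariate shift supported on $\{0<p<\infty\}$, with no error term and no condition on the density ratio.

\subsection{Efficiency}

Whenever we discuss efficiency, we fix a latent law $G$ such that $0<p(x)<\infty$ and the distribution function $F$ of $s(x,Y)$ under $Q_x$ is continuous. Validity is still required for all latent laws. The oracle set is $C^*=\{y:F(s(x,y))\le1-\alpha\}$. We define the \emph{regret} of a method and the \emph{price} of validity as
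\[
\Reg(\Ch)=\Big(\E[Q_x(\Ch(x))]-(1-\alpha)\Big)+\E\Big[Q_x\big(\Ch(x)\triangle C^*\big)^2\Big],\qquad
\Reg_n^*=\inf_{\Ch\text{ valid at }x}\Reg(\Ch).
\]
The infimum includes methods designed with knowledge of $G$. In a problem without features, split conformal prediction has regret of order $1/n$. The two terms of the regret are the ones that govern the size of the set, as the next result shows.

\begin{proposition}[Regret and excess size]\label{prop:size}
Suppose $Q_x$ has density $q$ with respect to a finite measure $\Lambda$, and $s(x,y)=-q(y)$. Suppose that under $Q_x$, the variable $q(Y)$ has a density bounded above and below by positive constants near its $\alpha$-quantile. Then $\E\Lambda(\Ch(x))-\Lambda(C^*)$ is at least $c\,\Reg(\Ch)$ for every method valid at $x$, and at most $C\,\Reg(\Ch)$ for BCP. The constants $c,C>0$ depend only on $\alpha,q,\Lambda$.
\end{proposition}

Some of our results use the following condition. For $0<\kappa\le\min\{\alpha,1-\alpha\}$, let $\calA=\{y:|F(s(x,y))-(1-\alpha)|\le\kappa\}$. We say that \emph{$\kappa$-overlap} holds if, almost surely,
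\begin{equation}\label{eq:overlap}
\kappa\,Q_x(E)\le\P\{Y\in E\mid Z\}\le\kappa^{-1}Q_x(E)\quad\text{for all measurable }E\subseteq\calA .
\end{equation}
That is, near the boundary of the oracle set, the latent variable changes the density of the response by a bounded factor. For example, this holds for some $\kappa$ if $Y=f(Z)+\mathcal N(0,1)$ with $f$ bounded and measurable, and $s$ is an absolute residual score.

\begin{theorem}[Regret of BCP]\label{thm:regret}
\begin{enumerate}[label=(\alph*)]
\item BCP has regret at most $C_\alpha(\gamma+v+b)$.
\item If $\kappa$-overlap holds and $b\le c_0/2$, its regret is at most $C_{\alpha,\kappa}(\gamma+v)$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:regret}. The bound involves the variance $v$. Calibrating with a confidence band for $F$ would instead overcover by an amount on the scale of the standard deviation $\sqrt v$.

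\subsection{The optimal price for an arbitrary noise kernel}

Write $\Hel^2(p',p)=\int(\sqrt{p'}-\sqrt p)^2\dd\nu$. For $r>0$ define
\[
\Omega_r=\sup_{p'}\Big\{\Big|\frac{p'(x)}{p(x)}-1\Big|-r\,\Hel^2(p',p)\Big\},
\]
where $p'=\int H(z,\cdot)\dd G'(z)$, and $G'$ ranges over the laws of $Z$ with $p'(x)<\infty$. This quantity is nonnegative and nonincreasing in $r$. It does not involve the response.

\begin{theorem}[Price of test-conditional coverage]\label{thm:price}
Let $H$ be any kernel, and suppose $\kappa$-overlap holds. There are constants $c,C>0$, depending only on $\alpha$ and $\kappa$, such that for all $n\ge1$,
\[
c\,\min\Big\{1,\frac1n+\Omega_{Cn}\Big\}\ \le\ \Reg_n^*\ \le\ C\,\min\Big\{1,\frac1n+\Omega_{cn}\Big\}.
\]
The upper bound is attained either by returning $\calY$ or by BCP with a bracket that depends on $G$ only through $p$.
\end{theorem}

The upper bound follows from a duality between brackets and perturbations of $p$.

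\begin{lemma}\label{lem:dual}
If $\Omega_r\le1$, there is a bracket with $\gamma=2\Omega_r$, $v\le8(r\Omega_r+1)/m$ and $b\le(4r+2)/m$.
\end{lemma}

\begin{proof}
Let $h(z)=H(z,x)/p(x)$. Taking $G'$ to be a point mass shows that $h\le2+2r$. Fix a sign $\varsigma=\pm1$. For $K\in L^\infty(\nu)$ with $|K|\le2r$ and any law $G'$ of $Z$, let
\[
f(K,G')=\varsigma\Big(\int h\dd G'-1\Big)-\varsigma\int K(p'-p)\dd\nu+\frac1{4r}\int K^2p\dd\nu .
\]
With $K=2r\varsigma(p'-p)/(p'+p)$, the last two terms sum to at most
\[
-r\int\frac{(p'-p)^2}{p'+p}\dd\nu\le-r\,\Hel^2(p',p).
\]
Hence $\sup_{G'}\min_Kf\le\Omega_r$. The set of $K$ is convex and weak-$*$ compact. The function $f$ is convex and weak-$*$ lower semicontinuous in $K$, and affine in $G'$. Under these conditions, the minimax theorem of \citet{fan1953} gives $\min_K\sup_{G'}f=\sup_{G'}\min_Kf$. So there is a $K_\varsigma$ with $f(K_\varsigma,G')\le\Omega_r$ for all $G'$.

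Taking $G'$ to be the true law of $Z$ gives $\E K_\varsigma(X)^2\le4r\Omega_r$. Taking $G'=\delta_z$ shows that the two functions
\[
K^\varsigma=p(x)\big(K_\varsigma-\E K_\varsigma(X)+1+\varsigma\Omega_r\big)
\]
satisfy \eqref{eq:bracket}. The bounds on $\gamma,v,b$ follow from this formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{Upper bound.} Let $r=c_0n/100$. If $\Omega_r>1$ or $n<48/c_0$, returning $\calY$ suffices. Otherwise Lemma~\ref{lem:dual} gives a bracket with $b\le c_0/2$, and we apply Theorems~\ref{thm:valid} and~\ref{thm:regret}(b).

\emph{Lower bound.} Let $\Ch$ be valid at $x$. Write $Q=Q_x$, $\Reg=\Reg(\Ch)$, $W=\Ch(x)^c$ and $e=Q(\Ch(x)\triangle C^*)$. Both terms of the regret are nonnegative. Let $a=\kappa\min\{\alpha,1-\alpha\}$. We may assume $\sqrt\Reg\le a/2$, since otherwise we are done.

Suppose that under another latent law $G_1$, the law of $Y$ given $X=x$ is proportional to $Q+\theta Q|_{\calA'}$. Here $|\theta|\le1$, and $\calA'=\calA\setminus C^*$ if $\theta>0$, while $\calA'=\calA\cap C^*$ otherwise. In both cases $Q(\calA')=\kappa$. Validity under $G_1$ says that
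\[
\E_1\big[Q(W)-\alpha+\theta\big(Q(W\cap\calA')-\alpha\kappa\big)\big]\le0 .
\]
In the first case $Q(W\cap\calA')\ge\kappa-e$, and in the second $Q(W\cap\calA')\le e$. Consequently
\[
a|\theta|\le\E_1\xi,\qquad\text{where }\xi=\alpha-Q(W)+|\theta|e .
\]
We have $|\xi|\le2e\le2$. Under $G$, we have $\E\xi\le\Reg+|\theta|\sqrt\Reg$ and $\E\xi^2\le4\Reg$.

Let $P,P_1$ be the laws of $(X,Y)$ under $G,G_1$. Let $f_0,f_1$ be the corresponding densities of the whole sample and the random seed, and let $\tau=\Hel(f_1,f_0)$, so that $\tau^2\le n\Hel^2(P_1,P)$. We write $f_1-f_0=2\sqrt{f_0}(\sqrt{f_1}-\sqrt{f_0})+(\sqrt{f_1}-\sqrt{f_0})^2$ and apply the Cauchy--Schwarz inequality to get
\[
\E_1\xi-\E\xi\le4\tau\sqrt\Reg+2\tau^2\le2\Reg+4\tau^2 .
\]
Combining these bounds,
\begin{equation}\label{eq:twopoint}
\tfrac a2|\theta|-4n\,\Hel^2(P_1,P)\le3\Reg .
\end{equation}

We apply \eqref{eq:twopoint} twice. Let $G_Z$ be the law of $Z$. By \eqref{eq:overlap}, $G\ge\kappa\,G_Z\times Q|_{\calA}$.

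First, take $G_1$ proportional to $G+t\kappa\,G_Z\times Q|_{\calA\setminus C^*}$, with $t=a\kappa/(16n)$. Then $\theta=t\kappa$. The density of $G_1$ with respect to $G$ is proportional to a function with values in $[1,1+t]$, so $\Hel^2(P_1,P)\le\chi^2(G_1\|G)\le t^2$. This yields $\Reg\ge a^2\kappa^2/(192n)$.

Second, take any $G'$ for which $\omega=p'(x)/p(x)-1$ lies in $[-1,1]$, and set
\[
G_1=G+\kappa\,(G'-G_Z)\times Q|_{\calA'},
\]
with $\calA'$ chosen according to the sign of $\omega$. This is a probability measure, and $\theta=\kappa\omega$. Adding a common measure to two measures cannot increase their Hellinger distance, so $\Hel^2(P_1,P)\le\kappa^2\Hel^2(p',p)$. With $C_1=8\kappa/a$, \eqref{eq:twopoint} becomes
\begin{equation}\label{eq:omega}
|\omega|-C_1n\,\Hel^2(p',p)\le\frac{6\Reg}{a\kappa}.
\end{equation}
It remains to consider $G'$ with $\omega>1$ and $\omega>2C_1n\Hel^2(p',p)$. Replace it with $(1-\omega^{-1})G_Z+\omega^{-1}G'$. By convexity of $\Hel^2$, the left side of \eqref{eq:omega} for this mixture is at least $1/2$. Therefore $\min\{1/2,\Omega_{2C_1n}\}\le6\Reg/(a\kappa)$, which completes the proof.
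\end{proof}

\subsubsection{Which kinds of noise suffice?}

\begin{corollary}\label{cor:which}
Consider the following condition on the feature densities $p_k$ allowed by \eqref{eq:model}:
\begin{equation}\label{eq:cont}
\|p_k-p\|_{L^1(\nu)}\to0\quad\Longrightarrow\quad p_k(x)\to p(x).
\end{equation}
If it holds, then $\Reg_n^*\to0$. If it fails and $\kappa$-overlap holds, then $\inf_n\Reg_n^*>0$. For additive noise with density $\varphi$ on $\RR^d$:
\begin{enumerate}[label=(\alph*)]
\item If $\varphi$ is bounded and continuous, then \eqref{eq:cont} holds for every latent law.
\item Suppose $Z$ has a positive density and the characteristic function of $\varphi$ is nonzero on a dense set. Then \eqref{eq:cont} holds if and only if $\varphi$ is bounded and continuous almost everywhere.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:which}. In particular, absolute continuity of the noise is not enough.

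\subsection{Example: Gaussian noise}

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2I_d)$ density, and let $H(z,u)=\varphi_\sigma(u-z)$. For $n\ge3$, put $\lambda=\sqrt{2\log n}/\sigma$ and $\epsilon=d\varphi_\sigma(0)/n$, and define
\begin{equation}\label{eq:sinc}
K^\pm(u)=\prod_{j=1}^d\frac{\sin(\lambda(u_j-x_j))}{\uppi(u_j-x_j)}\ \pm\ \epsilon,\qquad B=(\lambda/\uppi)^d+\epsilon,
\end{equation}
where $\uppi=3.14\ldots$\,. These weights do not depend on the latent law.

\begin{theorem}[Gaussian noise]\label{thm:gauss}
\begin{enumerate}[label=(\alph*)]
\item BCP with the weights \eqref{eq:sinc} is valid at every $x\in\RR^d$. For every latent law with $F$ continuous, its regret is at most
\[
C_{\alpha,d}\,\frac{\|p\|_\infty}{p(x)^2}\cdot\frac{(\log n)^{d/2}}{n\sigma^d}.
\]
\item Fix $\sigma$, $x$ and $G$. Suppose $\kappa$-overlap holds, and $Z$ has a density at least $c_1e^{-c_2\|z\|^2}$ for some $c_1,c_2>0$. Then $\Reg_n^*\asymp(\log n)^{d/2}/n$ as $n\to\infty$.
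\item There is $c=c_{\alpha,\kappa}>0$ such that, if $\kappa$-overlap holds and $np(x)\le c\,\varphi_\sigma(0)$, then $\Reg_n^*\ge c$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:examples}. Note that $\|p\|_\infty\le\varphi_\sigma(0)$ for every latent law.

\paragraph{The role of the noise level.}
Suppose $\sigma=\sigma_n\to0$, while $\|p\|_\infty$ and $1/p(x)$ stay bounded. By (a), the regret still vanishes if $\sigma_n\gg n^{-1/d}\sqrt{\log n}$. By (c), under overlap with a fixed $\kappa$, it cannot vanish if $\sigma_n\ll n^{-1/d}$. So the classical hardness disappears once the noise is slightly larger than the spacing between neighbouring data points.

\subsection{Example: Laplace noise and uniform noise}

\begin{theorem}\label{thm:other}
Let $d=1$, fix $x$ and $G$, and suppose $\kappa$-overlap holds.
\begin{enumerate}[label=(\alph*)]
\item Let $\varphi(u)=\frac12e^{-|u|}$. If $Z$ has a density bounded above and below by positive constants near $x$, then $\Reg_n^*\asymp n^{-2/3}$.
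\item Let $\varphi(u)=\frac12\ind\{|u|\le1\}$. If $Z$ has a density bounded above and below by positive constants near $x-1$ and $x+1$, then $\Reg_n^*\asymp n^{-1/2}$.
\end{enumerate}
In both cases BCP attains the rate with a bracket that does not depend on $G$. The upper bounds use neither overlap nor the lower bound on the density.
\end{theorem}

The brackets are given in Appendix~\ref{app:examples}. In case (b), BCP must also be valid for latent laws with atoms, under which $Q_x$ can jump at unknown locations. The positivity of the latent measure is what makes this possible.

\section{Discussion}\label{sec:disc}

Under model \eqref{eq:model}, and with overlap, the difficulty of test-conditional coverage at $x$ is determined by how far the feature density at $x$ can be moved without being noticed. We close by relating this to earlier work.

\subsection{Related work}

\paragraph{Conditional coverage.}
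The hardness results of \citet{vovk2012}, \citet{lei2014} and \citet{barber2021}, revisited by \citet{tibshirani2026}, concern validity over all distributions. They do not conflict with our results. \citet{hore2025} and \citet{gibbs2025} keep validity over all distributions and weaken the conditioning. Other work, including \citet{conrad2026}, \citet{min2026} and \citet{ohn2026}, bounds the conditional coverage error of conformal methods under regularity conditions. Theorem~\ref{thm:valid} has no error term, and its assumption concerns only the measurement process. \citet{hore2026} use added noise to overcome a related hardness result for total variation distance. \citet{sesia2025} correct conformal calibration for noise in the labels, using finite-sample corrections from empirical process bounds.

\paragraph{Linear functionals over convex classes.}
The Hellinger modulus of continuity, and its duality with linear estimators, go back to \citet{donoho1991}; see also \citet{juditsky2009} and \citet{polyanskiy2019}. Lemma~\ref{lem:dual} is a penalized, one-sided form of this duality. Benchmarks at individual distributions appear in \citet{cai2013}, and \eqref{eq:twopoint} is a constrained risk inequality in the spirit of \citet{brown1996}. Kernels whose bias has a known sign are used for shape-constrained confidence bands by \citet{dumbgen2003}, and \citet{ignatiadis2022} build confidence intervals for posterior quantities in mixture models. These works concern estimation error and the length of confidence intervals. In prediction, fluctuations of the threshold can be made to cancel in the coverage, which leads to the different quantity $\Omega_n$.

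\paragraph{Other tools.}
The near-parametric rate for estimating Gaussian mixture densities, and lower bounds by Hermite perturbations, are known \citep{kim2014,kim2022}. Optional stopping along a threshold is familiar from multiple testing \citep{storey2004}. Our overshoot bound is a time-inhomogeneous analogue of the inequality of \citet{lorden1970}.

\subsection{Limitations}

Our guarantee is free of assumptions on the latent law, but it does assume \eqref{eq:model}. This holds by design for features released through a known privacy mechanism. In other settings it must be justified from knowledge of the measurement process.

The constants in BCP were chosen to keep the proofs short. They are far too conservative for practical use, and we have not studied the method empirically. For a general kernel, the optimal bracket depends on $p$, and we do not know whether it can always be learned from data. Finally, for Gaussian noise $\E[p(X)]\le2^{-d/2}\varphi_\sigma(0)$. Under overlap, Theorem~\ref{thm:gauss}(c) therefore shows that every valid method needs a sample size exponential in $d$ to have small regret at typical points.

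\appendix
\section{Proofs}

In Appendices~\ref{app:valid} and~\ref{app:regret}, we divide $K^\pm$ and $B$ by $mp(x)$, which does not change the output of BCP. A sum of $f(X_i)$ over a $\mathrm{Poisson}(m)$ batch has mean $m\E f$ and variance $m\E f^2$. In these units $B=b$, and
\begin{equation}\label{eq:moments}
\begin{gathered}
\E D_j\in[1-\gamma,1],\qquad \E\Gamma_j=\gamma,\qquad \E V_j=v,\\
\operatorname{Var}D_j\le v,\qquad \operatorname{Var}\Gamma_j\le2v,\qquad \operatorname{Var}V_j\le2b^2v .
\end{gathered}
\end{equation}
We use $N,M,\pi,T$ from the proof of Proposition~\ref{prop:key} for the third batch. By Doob's inequality, $M^*=\sup_t|M(t)|$ satisfies $\E(M^*)^2\le4v$.

We analyse the version of BCP that has an unlimited supply of data, so that the three batches are independent. The actual method differs only by returning $\calY$ when a $\mathrm{Poisson}(n/2)$ variable exceeds $n$. This can only increase coverage. It happens with probability at most $2/n\le v$, so it adds at most $3v$ to the regret.

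\subsection{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

Let $\eta=26c_0/\alpha$. Our constants satisfy
\[
\eta(1+2A)\le\alpha/8,\qquad\sqrt2Ac_0\le1,\qquad512c_0\le\alpha^2 .
\]
Say that Step 1 \emph{passes} if it does not return $\calY$.

\paragraph{Case 1: $\max\{v,\gamma\}>\eta$.}
By \eqref{eq:moments} and Chebyshev's inequality, each of the following holds with probability at least $1-\alpha/3$:
\[
v\le\max\{2V_1,24b^2/\alpha\},\qquad D_1\le1+\sqrt{3v/\alpha},\qquad\gamma\le\Gamma_1+\sqrt{6v/\alpha}.
\]
Suppose all three hold and Step 1 passes. The first inequality gives $v\le24c_0^2D_1^2/\alpha$. The second then gives $D_1\le1+9c_0D_1/\alpha$, so $D_1\le2$. Hence $v\le96c_0^2/\alpha\le\eta$ and $\gamma\le2c_0+24c_0/\alpha\le\eta$, a contradiction. So Step 1 passes with probability at most $\alpha$, and \eqref{eq:valid} holds.

\paragraph{Case 2: $\max\{v,\gamma\}\le\eta$.}
Let $\calE$ be the event that Step 1 passes and $D_1\in[1/2,2]$. Condition on a first batch in $\calE$, and note that $b\le c_0D_1\le2c_0$. Each summand of $L$ is at most $(\alpha+\sqrt2Ac_0)\le2$ times $(K^+(X_i)^2+K^-(X_i)^2)^{1/2}$ in absolute value. Therefore
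\begin{equation}\label{eq:L}
\tfrac78\alpha\le\alpha-\gamma-2Av\le\E L\le\alpha-Av/2,\qquad\operatorname{Var}L\le4v .
\end{equation}
Since $(-L)_+\le(L-\E L)^2/(4\E L)$, we have $\E L_+\le\E L+2v/\alpha$. The level $L$ is independent of the third batch, so \eqref{eq:wald} gives
\begin{equation}\label{eq:piT}
\E\pi(T)\le\alpha-Av/2+2v/\alpha+\E\Delta .
\end{equation}

We next show that Step 3 cancels the last term. If $\pi(T)<\alpha/2$, then $L<N(T)\le\alpha/2+\gamma+M^*$. By \eqref{eq:L}, this forces $M^*+|L-\E L|>\alpha/4$. The left side has second moment at most $16v$, so
\[
\P\{\pi(T)<\alpha/2\}\le256v/\alpha^2 .
\]
If instead $\pi(T)\ge\alpha/2$, then $\rho\,\pi(T)\ge\Delta$, because $D_1\le2$. As $\Delta\le2c_0$, it follows that
\[
\E[\rho\,\pi(T)]\ge\E\Delta-512c_0v/\alpha^2\ge\E\Delta-v .
\]
Together with \eqref{eq:piT}, this bounds the conditional miscoverage by
\[
\E[(1-\rho)\pi(T)]\le\alpha-Av/2+2v/\alpha+v,
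\]
and the right side is nonnegative. Outside $\calE$, the method can miscover only if $D_1\notin[1/2,2]$, which has probability at most $16v$. The total miscoverage is thus at most $\alpha-v(A/2-17-2/\alpha)\le\alpha$. \qed

\subsection{Proofs of Theorem~\ref{thm:regret} and Proposition~\ref{prop:size}}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
The regret never exceeds $2$, so we may assume $\gamma,v\le c_0/4$ and $b\le c_0/2$. We are then in Case 2 above, and by \eqref{eq:moments},
\[
\P(\calE^c)\le\P\{D_1\notin[\tfrac12,2]\}+\P\{V_1>c_0^2/4\}+\P\{\Gamma_1>c_0/2\}\le C_\alpha v .
\]
Condition on a first batch in $\calE$. Since $F$ is continuous, \eqref{eq:rank} gives $\pi(R)=1-F(S)$ and $Q_x(C_L^c)=\pi(T)$. The sets $C_L$ and $C^*$ are nested, so the conditional regret is at most
\begin{equation}\label{eq:three}
\big(\alpha-\E\pi(T)\big)+\E(\pi(T)-\alpha)^2+3\E\rho .
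\end{equation}

For the first term, note that $N(T)\ge L-(L-N(1))_+$. The variable $L-N(1)$ has mean at most $\alpha-1$ and variance at most $5v$, so $\E(L-N(1))_+\le5v/(4(1-\alpha))$. By \eqref{eq:wald} and \eqref{eq:L}, the first term is at most $C_\alpha(\gamma+v)$.

For the second term, $\pi(t)\le L+M^*$ for all $t<T$, and so $\pi(T)\le L_++M^*$ by continuity. In the other direction, either $\pi(T)=1$, or $N(T)>L$ and hence $\pi(T)\ge L-\gamma-M^*$. Thus $|\pi(T)-\alpha|\le|L-\alpha|+\gamma+M^*$, which gives
\begin{equation}\label{eq:mse}
\E(\pi(T)-\alpha)^2\le C_\alpha(\gamma+v).
\end{equation}
The third term of \eqref{eq:three} is at most $24\,\E\Delta/\alpha$. Since $\Delta\le b$, this proves (a).

For (b), it suffices to show $\E\Delta\le C_{\alpha,\kappa}(\gamma+v)$. Let $(t_0,t_1)=\{t:|\pi(t)-\alpha|<\kappa\}$. By \eqref{eq:mse} and $\Delta\le1$, the event $T\notin(t_0,t_1)$ contributes at most $C_{\alpha,\kappa}(\gamma+v)$. If $R\in(t_0,t_1)$, then $Y\in\calA$. So by \eqref{eq:overlap}, the intensity of the points $(R_i,X_i)$ on $(t_0,t_1)\times\calX$ is at most $(m/\kappa)\,\mathsf d\pi\times P_X$.

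For $r\in[t_0,t_1]$ and $\ell\ge0$, define
\[
T_{r,\ell}=\inf\{t\ge r:N(t)-N(r)>\ell\}\wedge t_1,\qquad\Delta_{r,\ell}=\big(N(T_{r,\ell})-N(r)-\ell\big)_+ .
\]
Let $\delta=\sup_{r,\ell}\E\Delta_{r,\ell}$, which is at most $b$. By \eqref{eq:drift} and optional stopping,
\begin{equation}\label{eq:restart}
\E\pi(T_{r,\ell})-\pi(r)\le\ell+\delta .
\end{equation}
A jump of size $w>0$ at time $t$ can cause the crossing only if $t\le T_{r,\ell}$ and $N(t-)-N(r)>\ell-w$. Restart the process at the first time that $N(\cdot)-N(r)$ exceeds $\ell-w$. At that time it has either crossed, or it is within $w$ of the level. By the strong Markov property and \eqref{eq:restart}, the set of such times $t$ has expected $\pi$-measure at most $w+\delta$.

The overshoot is at most the size of the crossing jump. Writing $K=K^+(X)$, the compensation formula for Poisson processes therefore gives, for any $\theta>0$,
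\[
\E\Delta_{r,\ell}\le\theta+\frac m\kappa\,\E\big[K(K+\delta)\ind\{K>\theta\}\big]\le\theta+\frac v\kappa\Big(1+\frac\delta\theta\Big).
\]
Taking $\theta=2v/\kappa$ and the supremum over $r,\ell$, we obtain $\delta\le6v/\kappa$. Finally, conditioning on $L$ and on the process up to time $t_0$ shows that $\E[\Delta\ind\{t_0<T<t_1\}]\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Let $t>0$ be the $\alpha$-quantile of $q(Y)$, so that $C^*=\{q\ge t\}$. For any set $E$,
\[
t\big(\Lambda(E)-\Lambda(C^*)\big)=Q_x(E)-(1-\alpha)+\int_{E\triangle C^*}|q-t|\dd\Lambda .
\]
The expected overcoverage of a valid method is nonnegative, so it suffices to compare the integral with $e^2$, where $e=Q_x(E\triangle C^*)$.

There is a $C_0$ with $Q_x\{|q-t|\le\epsilon\}\le C_0\epsilon$ for all $\epsilon>0$. Take $\epsilon=e/(2C_0)$. On a part of $E\triangle C^*$ with $Q_x$-mass at least $e/2$, we then have $|q-t|/q\ge\epsilon/(t+\epsilon)$. So the integral is at least $ce^2$.

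BCP returns a superlevel set of $q$, possibly $\calY$ or $\varnothing$. For such a set, if $e$ is below a small constant, then $|q-t|\le Ce$ and $q\ge t/2$ on $E\triangle C^*$, and the integral is at most $C'e^2$. For larger $e$, it is at most the constant $1+t\Lambda(\calY)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:which}}\label{app:which}

We first show that \eqref{eq:cont} is equivalent to $\Omega_r\to0$. Convergence in $L^1$ and in Hellinger distance are equivalent. If $\Omega_r\to0$, then $H(\cdot,x)$ is bounded and $|p_k(x)/p(x)-1|\le\Omega_r+r\Hel^2(p_k,p)$ for every $r$, which gives \eqref{eq:cont}. Conversely, assume \eqref{eq:cont}. Given $\epsilon>0$, choose $\delta>0$ such that $|p'(x)/p(x)-1|\le\epsilon$ whenever $\Hel^2(p',p)\le\delta$. Any other $p'$ can be mixed with $p$, with weight $\delta/\Hel^2(p',p)$ on $p'$. By convexity, this shows that $|p'(x)/p(x)-1|\le\epsilon\Hel^2(p',p)/\delta$. Hence $\Omega_r\le\epsilon$ for $r\ge\epsilon/\delta$.

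If $\Omega_r\to0$, then Lemma~\ref{lem:dual} with $r=\sqrt n$ and Theorem~\ref{thm:regret}(a) give $\Reg_n^*\to0$. Otherwise $\inf_r\Omega_r>0$, and we apply Theorem~\ref{thm:price}.

Now let the noise be additive. If $G_k*\varphi\to p$ in $L^1$, then the laws $G_k$ are tight, and every subsequential weak limit satisfies $G_\infty*\varphi=p$ almost everywhere. In case (a) both sides are continuous, so they agree at $x$. Along the subsequence, $p_k(x)\to(G_\infty*\varphi)(x)=p(x)$. In case (b), comparing characteristic functions gives $G_\infty=G_Z$. If $\varphi$ is bounded and continuous almost everywhere, the portmanteau theorem then gives \eqref{eq:cont}.

If $\varphi$ is unbounded, point masses show that $\Omega_r=\infty$ for all $r$. Suppose instead that $\varphi$ is bounded and its discontinuities have positive measure. Partition $\RR^d$ into cubes of side $\epsilon$. Form two laws by moving the $G_Z$-mass of each cube to a point of that cube where $\varphi(x-\cdot)$ is within $\epsilon$ of its supremum, or of its infimum. Translation is continuous in $L^1$, so both feature densities converge to $p$ in $L^1$ as $\epsilon\to0$. Their values at $x$ differ by at least $\E[\operatorname{osc}\varphi(x-Z)]-2\epsilon$, where $\operatorname{osc}$ denotes pointwise oscillation. This expectation is positive, so \eqref{eq:cont} fails. \qed

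\subsection{Proofs for the examples}\label{app:examples}

By translation we take $x=0$ throughout.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
(a) Let $K$ be the product in \eqref{eq:sinc}. Its Fourier transform is the indicator of $[-\lambda,\lambda]^d$. By Fourier inversion,
\[
\|K*\varphi_\sigma-\varphi_\sigma\|_\infty\le\varphi_\sigma(0)\,\P\{\|\mathcal N(0,I_d)\|_\infty>\sigma\lambda\}\le d\varphi_\sigma(0)e^{-\sigma^2\lambda^2/2}=\epsilon .
\]
So \eqref{eq:sinc} is a bracket, with $\gamma=2\epsilon/p(0)$. Moreover $\|K\|_\infty=\|K\|_2^2=(\lambda/\uppi)^d$, and therefore $\E K^\pm(X)^2\le2\|p\|_\infty(\lambda/\uppi)^d+2\epsilon^2$. We may assume $\gamma\le1$, since otherwise the claimed bound is trivial. Theorems~\ref{thm:valid} and~\ref{thm:regret}(a) now give the result.

(b) By (a) and Theorem~\ref{thm:price}, it suffices to show $\Omega_r\gtrsim(\log r)^{d/2}/r$ for large $r$. Let $g$ be the density of $Z$. Choose $\tau>0$ with $g(z)\gtrsim e^{-\|z\|^2/(4\tau^2)}$, and let $w^2=\tau^2+\sigma^2$. Then $g\gtrsim\varphi_\tau$, and so $p\gtrsim\varphi_w$.

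Let $h_j$, $j\in\mathbb N_0^d$, be the orthonormal Hermite polynomials for $\mathcal N(0,I_d)$. We use two standard facts: Cram\'er's inequality $|h_j(z)|\le2^de^{\|z\|^2/4}$, and the univariate value $h_{2i}(0)^2=\binom{2i}i4^{-i}\asymp(i+1)^{-1/2}$. Let $J=\{0,\dots,k\}^d\setminus\{0\}$. Then $\Sigma_k=\sum_{j\in J}h_j(0)^2\asymp k^{d/2}$. Define
\[
g'(z)=g(z)+t\sum_{j\in J}(w/\tau)^{|j|}h_j(0)\,h_j(z/\tau)\,\varphi_\tau(z).
\]
The added term integrates to zero, and its absolute value is at most $Ct(k+1)^d(w/\tau)^{dk}g(z)$. Take $k=\lfloor c\log r\rfloor$ with $c$ small. Then $g'$ is a density for all $0<t\le1/r$, once $r$ is large.

Since $h_j(z/\tau)\varphi_\tau(z)=(-\tau)^{|j|}\partial^j\varphi_\tau(z)/\sqrt{j!}$, convolution with $\varphi_\sigma$ gives
\[
p'(u)-p(u)=t\sum_{j\in J}h_j(0)\,h_j(u/w)\,\varphi_w(u).
\]
Thus $p'(0)-p(0)=t\Sigma_k\varphi_w(0)$. By orthonormality, $\Hel^2(p',p)\le\int(p'-p)^2/p\lesssim t^2\Sigma_k$. Taking $t$ to be a small multiple of $1/r$ gives $\Omega_r\gtrsim\Sigma_k/r$, as required.

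(c) The choice $G'=\delta_0$ gives $\Omega_r\ge\varphi_\sigma(0)/p(0)-1-2r$. Now apply Theorem~\ref{thm:price}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
(a) Let $K_h(u)=\ind\{|u|\le h\}/(2\sinh h)$. Direct integration gives $\varphi-K_h*\varphi=\psi_h$, where
\[
\psi_h(u)=\frac{\cosh(h-|u|)-1}{2\sinh h}\,\ind\{|u|\le h\}\ge0 .
\]
Since $\cosh2a-1\ge4(\cosh a-1)$, we have $\psi_{2h}\ge(2/\cosh h)\psi_h\ge\frac32\psi_h$ for $h\le1/2$. Therefore
\[
K^-=K_h,\qquad K^+=3K_h-2K_{2h}
\]
is a bracket. Its width $(K^+-K^-)*\varphi$ is at most $2\psi_{2h}$, which is $O(h)$ and supported on $[-2h,2h]$. Hence $\gamma=O(h^2)$. Since $p\le1/2$, we also have $v,b=O(1/(nh))$. Theorem~\ref{thm:regret}(a) with $h=n^{-1/3}/2$ gives the upper bound.

For the lower bound, let $c>0$ bound the latent density from below near $0$. For small $h$, take $G'=G_Z+2ch(\delta_0-\mathrm{Unif}[-h,h])$. Then
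\[
p'-p=2ch\Big(\frac{\sinh h}h\,\psi_h-\Big(\frac{\sinh h}h-1\Big)\varphi\Big).
\]
So $p'(0)-p(0)\asymp h^2$. Since $p\gtrsim\varphi$, we have $\Hel^2(p',p)=O(h^5)$. Taking $h$ to be a small multiple of $r^{-1/3}$ gives $\Omega_r\gtrsim r^{-2/3}$, and we apply Theorem~\ref{thm:price}.

(b) For $0<h\le1$, let $J_t(u)=h^{-1}\sum_{k\ge0}\ind\{t<u+1+2k\le t+h\}$. The intervals $[2k,2k+2]$ tile $[0,\infty)$, so
\[
\E[J_t(X)\mid Z=z]=\frac1{2h}\int_t^{t+h}\ind\{z\le w\}\dd w .
\]
This lies between $\frac12\ind\{z\le t\}$ and $\frac12\ind\{z<t+h\}$. Since $H(z,0)=\frac12\ind\{z\le1\}-\frac12\ind\{z<-1\}$, the pair
\[
K^+=J_1-J_{-1-h},\qquad K^-=J_{1-h}-J_{-1}
\]
is a bracket. Its width is bounded and supported within distance $h$ of $\pm1$, so $\gamma=O(h)$. Also $0\le J_t\le1/h$ and $\E J_t(X)\le1/2$, so $v,b=O(1/(nh))$. Taking $h=n^{-1/2}$ gives the upper bound.

For the lower bound, let $c>0$ bound the latent density from below near $1$, and take $G'=G_Z+2ch(\delta_1-\mathrm{Unif}[1-h,1+h])$. Then $p'(0)-p(0)=ch/2$. The difference $p'-p$ is $O(h)$ and supported within distance $h$ of the points $0$ and $2$, where $p$ is bounded below. Hence $\Hel^2(p',p)=O(h^3)$. Taking $h$ to be a small multiple of $r^{-1/2}$ gives $\Omega_r\gtrsim r^{-1/2}$, and we again apply Theorem~\ref{thm:price}.
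\end{proof}

% Typesetting note: \uppi (the circle constant) is provided by \usepackage{upgreek}; add it to the preamble.
\end{document}
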